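# From One Product to an Assortment: On the Limits of Weighted ERM in the Contextual Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besbes, Ma and Mouchtaki compute the worst-case regret of Weighted Empirical Risk Minimization (Weighted ERM) for one Newsvendor decision based on $n$ samples from nearby contexts. We ask how far their guarantees and policies can be improved when the same data serve a whole assortment, so that one family of demand distributions must be hard for all products at once. We answer both questions up to constant factors. No policy improves on the average of their optimized guarantees by more than a factor of order $\log n$. No policy improves on the best Weighted ERM policy by more than a factor of order $\log n/\sqrt{\log\log n}$. These bounds hold for every metric configuration of contexts, and one explicit configuration attains both. On that configuration, every policy whose orders are non-decreasing in past demand loses a factor of order at least $\sqrt{\log n}$. The main tool is a sharp decomposition theorem for finite Euclidean sets.

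**Keywords:** contextual newsvendor, weighted empirical risk minimization, minimax lower bounds, monotone policies, metric decompositions

## 1 Introduction

A grocer must order several hundred kinds of yogurt for next week. Each has a short sales history, so each order borrows data from products of similar flavor, size and brand. The grocer is judged on the total cost of waste and lost sales. Is it enough to solve the problem well for each product separately?

For one product, Besbes, Ma and Mouchtaki (2023), henceforth BMM, give a precise theory. They assume that the Kolmogorov distance between two demand distributions is at most the dissimilarity of their contexts. They then reduce the worst-case regret of any Weighted ERM policy to a line search. They also show that, under the triangle inequality, constraints between two historical distributions do not affect this worst case (their Corollary 1).

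Averaging these guarantees over products gives a valid guarantee for the grocer. However, the worst case for one product puts a peak or a trough of demand at that product, and the constraints may prevent many peaks from coexisting. This leaves room for better guarantees and for better policies. We determine how much.

### 1.1 Main Contributions

We keep BMM's loss, local condition and fixed design, and evaluate the worst case of the regret averaged over an assortment. We compare four quantities:

- $C$, the average of BMM's guarantees, with the best weights for each product;
- $W$, the assortment regret of the best Weighted ERM policy;
- $M$, that of the best policy whose orders are non-decreasing in past demand;
- $V$, that of the best policy of any kind.

**Theorem (Main result, informal version).** *Over all instances with at most $n$ samples, the largest ratios have the following orders.*

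| Ratio | Largest order |
|---|---|
| $C/V$ and $C/W$ | $\log n$ |
| $W/V$ | $\log n/\sqrt{\log\log n}$ |
| $M/V$ | between $\sqrt{\log n}$ and $\log n/\sqrt{\log\log n}$ |

#### 1.1.1 A lower bound for all policies

We split the contexts into well-separated clusters, each holding too little data to reveal whether its demand was raised or lowered. Classical ball growing then bounds $C/V$.

The bound on $W/V$ needs two further steps. By duality, the regret of the best weights is controlled by a Euclidean dissimilarity, whatever the original one is. We then prove that Euclidean sets decompose better than general metric spaces, by a factor of order $\sqrt{\log\log n}$.

#### 1.1.2 An assortment on which local averaging fails

We construct contexts for which every admissible demand pattern has a short approximate description, although each product has few close neighbors. A policy that fits all products jointly exploits this, and non-negative weights cannot fully do so. The obstruction extends to monotone policies, which include BMM's entire class of non-decreasing separable policies. To come within a constant factor of the optimum, a policy must sometimes order less after seeing more demand.

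### 1.2 Literature review

**Newsvendor problem.** BMM is the closest work. Besbes and Mouchtaki (2023) solve the i.i.d. problem under relative regret, and Besbes, Ma and Mouchtaki (2022) give lower bounds under a common heterogeneity radius. Exact analyses now also cover censored demand (Kumar and Mouchtaki 2026) and risk aversion (Besbes and Rieger 2026). These results concern a single decision, as does the Gaussian minimax rule of Yata (2021). Our improved policy uses the reduction from quantile regression to classification of Langford, Oliveira and Zadrozny (2006).

**Nonparametric estimation.** For Lipschitz regression with regular designs in fixed dimension, pointwise and integrated rates agree and local averaging attains both (Tsybakov 2009). Negative weights are classically needed only under higher smoothness. Here the smoothness is Lipschitz, and the failure comes from the geometry of the contexts. Our local radius is the usual bias–variance balance point; see Gaïffas (2005) and Anava and Levy (2016). Approximating a function of small total influence by its low frequencies follows the approach of Linial, Mansour and Nisan (1993).

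**Metric decompositions.** Our Definition 2 is a dual form of padded decomposability. The logarithmic bound for general metrics is classical (Bartal 1996), as is the bound by the doubling dimension (Gupta, Krauthgamer and Lee 2003). For $n$ Euclidean points, the weaker notion of separating decomposition has order $\sqrt{\log n}$ (Charikar et al. 1998). Krauthgamer and Petruschka (2025) discuss the distinction.

Our Euclidean proof combines Gaussian rounding with the random ordering of Calinescu, Karloff and Rabani (2005) and the choice of a scale of slow growth, as in Lee and Naor (2005). Chang, Naor and Ren (2024) also combine local growth with Gaussian projections. To our knowledge, the order $\log n/\sqrt{\log\log n}$ is new.

### 1.3 Notation and proofs

We write $A\lesssim B$ if $A\le cB$ for a constant $c$ depending only on the critical quantile. Logarithms are natural unless a base is shown. For vectors, $|\cdot|$ is the Euclidean norm. We set $u^\pm=\max(\pm u,0)$. Balls $B(x,t)$ are closed, and $A^\delta=\{x:d(x,A)\le\delta\}$. Proofs are in the appendices.

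## 2 Problem Formulation

Fix $q\in(0,1)$ and let $\kappa=\min(q,1-q)$. Demands and orders lie in $[0,1]$, and the loss is $(1-q)(a-y)^++q(y-a)^+$. Under a cdf $F$, the expected loss has right derivative $F(a)-q$ in $a$. The regret of the order $a$ is therefore

$$R(a,F)=\int_0^a(F(y)-q)\,dy+\int_0^1(F(y)-q)^-\,dy. \tag{1}$$

**Data-generation process.** An instance consists of a finite set $\mathcal X$ with a pseudometric $d$, historical contexts $x_1,\dots,x_n\in\mathcal X$, and a probability $\mu$ on $\mathcal X$. The $m$ points in the support of $\mu$ are the *products*.

A family $(F_x)_{x\in\mathcal X}$ is *admissible* if it satisfies BMM's local condition:
$$\sup_y|F_x(y)-F_z(y)|\le d(x,z)\qquad\text{for all }x,z\in\mathcal X.$$
The observations $y_i\sim F_{x_i}$ are independent.

**Policies and objective.** A policy knows the instance and maps $\mathbf y=(y_1,\dots,y_n)$ to possibly random orders $(a_x)$. Its assortment regret is
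$$\sup_{(F_x)\text{ admissible}}\ \sum_x\mu(x)\,\mathbb E\,R(a_x,F_x).$$

**Definition 1 (Policy classes).** A *Weighted ERM policy* has a probability vector $w_x\in\mathbb R^n_+$ for each $x$, and orders the smallest $a$ with $\sum_iw_{xi}\mathbf 1\{y_i\le a\}\ge q$. A policy is *monotone* if every $\mathbb E[a_x\mid\mathbf y]$ is non-decreasing in each $y_i$.

BMM's non-decreasing separable policies, which include Weighted ERM and their $k^*$-ERM$^\dagger$, are monotone. Indeed, their definition applied to point masses gives
$$\mathbb E[a\mid\mathbf y]=\int_0^1\big(1-P(\mathbf 1\{y_1\le y\},\dots,\mathbf 1\{y_n\le y\})\big)\,dy$$
with $P$ non-decreasing.

Let $V$, $M$ and $W$ be the infima of the assortment regret over all policies, monotone policies and Weighted ERM policies. Let $C(x)$ be BMM's worst-case regret for the product $x$, minimized over weights. That worst case ranges over all $F_0,\dots,F_n$ with $\sup_y|F_0(y)-F_i(y)|\le d(x,x_i)$. With $C=\sum_x\mu(x)C(x)$, we have
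$$V\le M\le W\le C.$$

## 3 Main Results: A Lower Bound for All Policies

### 3.1 Limitation of product-by-product arguments

Let $d_k(x)$ be the $k$-th smallest of the numbers $d(x,x_i)$. Define the local radius and its average by
$$r(x)=\min\Big\{1,\ \min_{1\le k\le n}\max\big(d_k(x),k^{-1/2}\big)\Big\},\qquad \bar r=\sum_x\mu(x)r(x).$$
Let $\mathcal F$ be the set of 1-Lipschitz functions $f:\mathcal X\to[0,1]$, and put
$$\Psi(w,f)=\sum_x\mu(x)\Big(\Big|f(x)-\sum_iw_{xi}f(x_i)\Big|+\frac{|w_x|}2\Big).$$

**Lemma 1.** *We have $C\le\frac32\bar r$ and $W\le\min_w\max_{f\in\mathcal F}\Psi(w,f)$.*

In the other direction we use a version of Assouad's lemma.

**Lemma 2.** *Let $b_1,\dots,b_J:\mathcal X\to[0,1/4]$ have disjoint supports. Suppose that every signed sum $\sum_j\pm b_j$ is 1-Lipschitz and that $\sum_ib_j(x_i)^2\le1/16$ for each $j$. Then*
$$V\ge\frac\kappa4\sum_x\mu(x)\sum_jb_j(x).$$

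For one product, a cone of height $r(x)/4$ at $x$ matches Lemma 1 up to a constant. For an assortment, the cones overlap. We need disjoint bumps that are tall on a constant fraction of the products.

### 3.2 A decomposition approach

**Definition 2.** Let $\Gamma\ge1$. A finite pseudometric space $S$ is *$\Gamma$-decomposable* if, for every $t>0$ and every nonzero measure $\nu$ on $S$, some $A\subset S$ of diameter at most $t$ satisfies $0<\nu(A^{t/\Gamma})\le e\,\nu(A)$.

For each product $x$, fix a nearest historical context $s(x)$. These contexts form a set $S$ of at most $\min(m,n)$ points.

**Proposition 1.** *If $S$ is $\Gamma$-decomposable, then $V\gtrsim\bar r/\Gamma$.*

Write
$$\Lambda(N)=\frac{\log N}{\sqrt{\log\log N}}.$$
We call $d$ *Euclidean* if $d(x,z)=|\Phi(x)-\Phi(z)|$ for some map $\Phi$ into a Euclidean space.

**Proposition 2.** *Let $S\subset\mathcal X$ have at most $N$ points, where $N\ge16$. Then $S$ is $\Gamma$-decomposable with*

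1. *$\Gamma=2\lceil\log N\rceil$ in general;*
2. *$\Gamma=4\lceil1+\Delta\rceil$ if every ball of $\mathcal X$ is covered by $2^\Delta$ balls of half its radius;*
3. *$\Gamma=O(\Lambda(N))$ if $d$ is Euclidean.*

Part 3 is the main step. We find a scale at which a typical ball can be rounded to $e^{O(\gamma)}$ points, where $\gamma$ has order $\log N/\log\log N$. A Gaussian cut then needs a union bound over all $N$ points only to control its diameter. Its boundary is controlled by a union bound over $e^{O(\gamma)}$ points. The resulting cost is $\sqrt{\gamma\log N}$.

### 3.3 From general to Euclidean dissimilarities

The next result makes part 3 applicable to every instance.

**Proposition 3.** *For every instance there is a Euclidean pseudometric $d'\le d$ whose average local radius $\bar r'$ satisfies $W\le\frac32\bar r'$.*

Combining these results gives our lower bound.

**Theorem 1.** *For every instance, with $N=\max\{16,\min(m,n)\}$,*
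$$V\gtrsim\frac{C}{\log N}\qquad\text{and}\qquad V\gtrsim\frac{W}{\Lambda(N)}.$$
*Moreover, $V\gtrsim C/\Lambda(N)$ if $d$ is Euclidean, and $V\gtrsim C/(1+\Delta)$ under the doubling condition of Proposition 2.*

Thus BMM's optimized guarantee is within a constant factor of the best possible when the number of products or the doubling dimension is bounded. This covers any assortment along their time-drift line.

## 4 New Insights on the Limits of Local Policies

### 4.1 The guarantee can overstate the regret of ERM

**Proposition 4.** *For every large even $n$, there is an instance with $m=n$ on which unweighted ERM has assortment regret $\lesssim n^{-1/2}$, while $C\gtrsim n^{-1/2}\log n$.*

The contexts are the vertices of an expander. Constraints between historical distributions, which are irrelevant in BMM's Corollary 1, are here worth the largest factor that Theorem 1 allows.

### 4.2 Weighted ERM and monotone policies can be far from optimal

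Fix integers $k\ge4$ and $1\le g\le2^k$, and let $D=gk$. Cut each edge of the cube $[-1,1]^k$ into $g$ equal segments, and let $Y$ be the set of their midpoints. Then $|Y|=gk2^{k-1}$ lies between $2^k$ and $8^k$.

A context consists of $g$ blocks, $x=(x^1,\dots,x^g)\in\mathcal X=Y^g\subset[-1,1]^D$. Each context is observed once, so $n=|Y|^g$, and $\mu$ is uniform. The dissimilarity is
$$d(x,z)=\varepsilon\max_{j\le g}\|x^j-z^j\|_1,\qquad\varepsilon=\frac{e^{D/32}}{\sqrt n}. \tag{2}$$
The next two propositions assume that $D$ exceeds a constant depending on $q$.

**Proposition 5.** *On instance (2), $V\lesssim\varepsilon/g$.*

All $g$ blocks can move at once for the price of moving one. An admissible demand pattern must therefore divide its slope among the blocks, and on average its level sets have small boundaries. Such sets can be learned from the pooled data.

**Proposition 6.** *On instance (2),*
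$$C\gtrsim\varepsilon k,\qquad W\gtrsim\varepsilon\sqrt k,\qquad M\gtrsim\varepsilon\sqrt{k/g}.$$

Weights are fixed before the data reveal which block matters. To have low variance they must average over most blocks, which biases them. For monotone policies, we lower the demand of one product while raising that of almost all the others. The policy then moves the wrong way.

**Theorem 2.** *For every large $n$, there is an instance with at most $n$ samples and at most $n$ products on which*
$$\frac CV\gtrsim\log n,\qquad\frac WV\gtrsim\frac{\log n}{\sqrt{\log\log n}},\qquad\frac MV\gtrsim\sqrt{\log n}.$$

Both general bounds of Theorem 1 are therefore sharp. So is part 3 of Proposition 2, because a smaller order there would improve the bound on $W/V$.

## 5 Conclusion

On an assortment, BMM's guarantees can be improved by a factor of order $\log n$, and Weighted ERM by a factor of order $\log n/\sqrt{\log\log n}$. Neither can be improved by more. Large gains require both many products and high-dimensional contexts.

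We have not determined the largest order of $M/V$, which lies between $\sqrt{\log n}$ and $\Lambda(n)$. Our separations are asymptotic, with unoptimized constants, and we do not claim that the policy of Proposition 5 is computationally efficient.

## Appendix A. Proofs for Section 3

All our lower bounds use Bernoulli families. For $u:\mathcal X\to[-\kappa/4,\kappa/4]$, let the demand at $x$ equal $0$ with probability $q+u(x)$, and $1$ otherwise. This family is admissible when $u$ is 1-Lipschitz. By (1),
$$R(a,F_x)=u(x)^+a+u(x)^-(1-a). \tag{A-1}$$

Let $P_u$ be the law of the data. The Kullback–Leibler divergence between Bernoulli laws with parameters $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$, and here $p'(1-p')\ge3\kappa/8$. Pinsker's inequality gives
$$\mathrm{TV}(P_u,P_{u'})^2\le\frac4{3\kappa}\sum_i\big(u(x_i)-u'(x_i)\big)^2. \tag{A-2}$$

**Proof of Lemma 1.** Let $\hat F(y)=\sum_iw_i\mathbf 1\{y_i\le y\}$ with $y_i\sim F_i$. The Weighted ERM order satisfies $a\le y$ exactly when $\hat F(y)\ge q$. By (1), $R(a,F_0)$ is the integral of $|F_0-q|$ over the set where exactly one of $F_0,\hat F$ is at least $q$. On that set $|F_0-q|\le|F_0-\hat F|$. Since $\operatorname{Var}\hat F(y)\le|w|^2/4$,
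$$\mathbb E R(a,F_0)\le\int_0^1\Big|F_0-\sum_iw_iF_i\Big|\,dy+\frac{|w|}2.$$

Uniform weights on the $k$ nearest contexts give $C(x)\le d_k(x)+1/(2\sqrt k)$. Also $C(x)\le1$, so $C(x)\le\frac32r(x)$. The second claim follows because $x\mapsto F_x(y)$ belongs to $\mathcal F$ for every $y$. ∎

**Proof of Lemma 2.** Take $u=\kappa\sum_j\sigma_jb_j$ with independent uniform signs. By (A-2), flipping one sign moves the law of the data by at most $\sqrt{\kappa/3}\le1/2$ in total variation.

Let $x$ lie in the support of $b_j$, and condition on the other signs. Write $\mathbb E_\pm$ for the expectation given $\sigma_j=\pm1$. By (A-1), the mean regret at $x$ is
$$\tfrac12\kappa b_j(x)\,(\mathbb E_+a_x+1-\mathbb E_-a_x)\ge\kappa b_j(x)/4.$$
Summing against $\mu$ gives the claim. ∎

**Proof of Proposition 1.** The function $r$ is positive and 1-Lipschitz, since each $d_k$ is 1-Lipschitz. Moreover,
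$$\#\{i:d(x,x_i)<r(x)\}\le r(x)^{-2}. \tag{A-3}$$
Indeed, if this count is $k\ge1$, then $d_k(x)<r(x)$, which forces $k^{-1/2}\ge r(x)$.

Call a product *near* if $d(x,s(x))\le r(x)/(32\Gamma)$, and *far* otherwise. One of these groups contributes at least half of $\bar r$.

*Step 1: far products.* The function $b(x)=\min\{1/4,\min_id(x,x_i)\}$ is 1-Lipschitz and vanishes on the data. It is at least $r(x)/(32\Gamma)$ on far products. If they contribute at least half of $\bar r$, Lemma 2 concludes the proof.

*Step 2: clusters.* Otherwise, define $\nu$ on $S$ by placing mass $\mu(x)r(x)$ at $s(x)$ for each near product $x$. Then $\nu(S)\ge\bar r/2$. For $j\ge0$, put
$$S_j=\{s\in S:2^{-j}\le r(s)<2^{1-j}\},\qquad t_j=2^{-j-1},\qquad\delta_j=t_j/\Gamma.$$

Start with $U=S_j$. While $\nu(U)>0$, apply Definition 2 to $\nu|_U$ and $t_j$, keep $A\cap U$ as a cluster, and delete $A^{\delta_j}$ from $U$. The resulting clusters have diameter at most $t_j$ and mutual distances above $\delta_j$. Their total mass is at least $\nu(S_j)/e$.

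If $j'\ge j+2$, then $d(S_j,S_{j'})>t_j\ge\delta_j$, because $r$ is 1-Lipschitz. Retain the clusters of even levels or those of odd levels, whichever carry more mass. Their mass is at least $\nu(S)/(2e)$. Writing $\delta_A=\delta_j$ for a cluster $A\subset S_j$, distinct retained clusters satisfy $d(A,A')>\max(\delta_A,\delta_{A'})$.

*Step 3: bumps.* Let $b_A(x)=(\delta_A/2-d(x,A))^+$, which is 1-Lipschitz. If $b_A(x)>0$ and $b_{A'}(z)>0$ with $A\ne A'$, then
$$b_A(x)+b_{A'}(z)<d(A,A')-d(x,A)-d(z,A')\le d(x,z).$$
Hence the supports are disjoint and all signed sums are 1-Lipschitz.

For $s\in A\subset S_j$, the support of $b_A$ lies within distance $\frac32t_j<r(s)$ of $s$. By (A-3), it contains at most $4^j$ samples. Since $b_A\le2^{-j-2}$, the hypotheses of Lemma 2 hold.

Finally, let $x$ be near, with $s(x)\in A\subset S_j$. Then $2^{-j}>r(s(x))/2\ge r(x)/4$, so
$$b_A(x)\ge\frac{r(x)}{16\Gamma}-\frac{r(x)}{32\Gamma}=\frac{r(x)}{32\Gamma}.$$
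Lemma 2 gives $V\ge\frac\kappa4\cdot\frac1{32\Gamma}\cdot\frac{\bar r}{4e}$. ∎

**Proof of Proposition 2.** Balls and neighborhoods are intersected with $S$. We use the following pigeonhole fact, valid for any integer $J\ge1$.

> (P) If $0<\nu(A^\rho)\le e^J\nu(A)$, then one of the sets $A'=A^{j\rho/J}$, $0\le j<J$, satisfies $0<\nu((A')^{\rho/J})\le e\,\nu(A')$.

For part 1, apply (P) to a heaviest point, with $\rho=t/2$ and $J=\lceil\log N\rceil$. For part 2, apply it to a heaviest ball of radius $t/4$ centered in $\mathcal X$, with $\rho=t/4$ and $J=\lceil1+\Delta\rceil$.

For part 3, we may assume by part 1 that $N$ is large. Identify $S$ with its image under $\Phi$, and rescale so that $t=13$ and $\nu(S)=1$. Put
$$L=\log N,\qquad I=\lfloor\tfrac14\log_3L\rfloor,\qquad\gamma=L/I.$$

*Step 1: a scale of slow growth.* Consider the radii $\rho=3^iL^{-1/2}$ with $0\le i<I$. For each $x$, the numbers $\log(|B(x,3\rho)|/|B(x,\rho)|)$ telescope to at most $L$. Hence one of these radii, which lies in $[L^{-1/2},L^{-1/4}]$, satisfies
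$$\sum_x\nu(x)\log\frac{|B(x,3\rho)|}{|B(x,\rho)|}\le\gamma.$$

*Step 2: rounding.* Order $S$ uniformly at random, and let $\psi(x)$ be the first point of $B(x,2\rho)$. Put $Z_x=\psi(B(x,\rho))\subset B(x,3\rho)$.

If $z=\psi(x')$ with $x'\in B(x,\rho)$, then $B(x,\rho)\subset B(x',2\rho)$, so $z$ is first in $\{z\}\cup B(x,\rho)$. Therefore $\mathbb E|Z_x|\le|B(x,3\rho)|/|B(x,\rho)|$. By Jensen's inequality, we can fix an order with $\sum_x\nu(x)\log|Z_x|\le\gamma$.

Call $x$ *good* if $|Z_x|\le e^{2\gamma}$. By Markov's inequality, good points have mass at least $1/2$.

*Step 3: Gaussian level sets.* Let $G$ be a standard Gaussian vector and set
$$\phi(z)=\exp\big(\sqrt L\langle G,z\rangle-L|z|^2/2\big),$$
so that $\mathbb E\phi(z)=1$. For $h>0$, define
$$U_h=\{x:\phi(\psi(x))>h\},\qquad A_h=\Big\{x:\max_{z\in S,\,|z-x|>6}\phi(z)\le h<\min_{z\in Z_x}\phi(z)\Big\},$$
where an empty maximum is $0$.

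By construction, $A_h^\rho\subset U_h$. If $x\in A_h$, then $U_h\subset B(x,6+2\rho)$. So $U_h$ has diameter at most $13$ whenever $A_h$ is nonempty. Also,
$$\int_0^\infty\mathbb E\,\nu(U_h)\,dh=1,\qquad\int_0^\infty\mathbb P(x\in A_h)\,dh=\mathbb E\Big(\min_{z\in Z_x}\phi(z)-\max_{|z-x|>6}\phi(z)\Big)^+.$$

In the last expectation we may replace $\phi(z)$ by $\phi(z-x)$. To see this, factor out $\phi(x)$. It is the density that shifts $G$ to $G+\sqrt L\,x$, and this shift turns $\phi(z)/\phi(x)$ into $\phi(z-x)$.

*Step 4: two union bounds.* Let $x$ be good. Outside an event of probability at most $e^{2\gamma-9\gamma/2}+Ne^{-2L}\le1/2$, we have
$$\langle G,z-x\rangle\ge-3\sqrt\gamma\,|z-x|\ \text{ for all }z\in Z_x,\qquad\langle G,z-x\rangle\le2\sqrt L\,|z-x|\ \text{ for all }z\in S.$$

Put $\beta=10\rho\sqrt{L\gamma}=10\rho L/\sqrt I$. For $z\in Z_x$, the first bound gives
$$\log\phi(z-x)\ge-9\rho\sqrt{L\gamma}-\tfrac92L\rho^2\ge-\beta,$$
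because $\rho\sqrt I\to0$. For $|z-x|>6$, the second gives $\log\phi(z-x)\le-6L$. Since $10\sqrt{L/I}\le\beta\le L$ for large $N$,
$$\int_0^\infty\mathbb E\,\nu(A_h)\,dh\ge\tfrac14\big(e^{-\beta}-e^{-6L}\big)>e^{-2\beta}.$$

Thus some $G$ and $h$ satisfy $\nu(A_h)>e^{-2\beta}\nu(U_h)\ge e^{-2\beta}\nu(A_h^\rho)$. Apply (P) with $J=\lceil2\beta\rceil\le3\beta$. The resulting set lies in $U_h$, and $\rho/J\ge\sqrt I/(30L)$. Definition 2 therefore holds with $\Gamma=390L/\sqrt I=O(\Lambda(N))$. ∎

**Proof of Proposition 3.** The set $\mathcal F$ is a polytope. Let $f_1,\dots,f_J$ be its vertices. The function $\Psi$ is continuous and convex in each argument, so its maximum over $f$ is attained at a vertex. By Lemma 1 and the minimax theorem, some probability vector $\lambda$ satisfies
$$W\le\min_w\sum_j\lambda_j\Psi(w,f_j).$$

Define $d'(x,z)^2=\sum_j\lambda_j(f_j(x)-f_j(z))^2$. This pseudometric is Euclidean, and $d'\le\min(d,1)$. By the triangle and Cauchy–Schwarz inequalities,
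$$W\le\sum_x\mu(x)\min_{w_x}\Big(\sum_iw_{xi}\,d'(x,x_i)+\frac{|w_x|}2\Big).$$
Uniform weights on the best number of $d'$-nearest neighbors bound the right side by $\frac32\bar r'$. ∎

**Proof of Theorem 1.** The bounds involving $C$ follow from Lemma 1 and Propositions 1 and 2.

For the bound involving $W$, take $d'$ from Proposition 3. Every family admissible for $d'$ is admissible for $d$. Proposition 1 and part 3 of Proposition 2, applied to $d'$, give $V\gtrsim\bar r'/\Lambda(N)\gtrsim W/\Lambda(N)$. ∎

## Appendix B. Proofs for Section 4

Note that $C(x)$ is at least the value $V$ of the instance whose only product is $x$. Lemma 2 with a single function $b$ therefore gives $C(x)\ge\kappa b(x)/4$.

**Proof of Proposition 4.** There is a constant $K$ such that, for every large even $n$, some 3-regular graph on $n$ vertices satisfies
$$\operatorname{Var}f\le K\max_{x\sim z}|f(x)-f(z)|^2$$
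for all $f$, under the uniform measure. This is the existence of expanders (Hoory, Linial and Wigderson 2006).

Observe each vertex once, let $\mu$ be uniform, and let $d$ be $n^{-1/2}$ times the graph distance. Uniform weights give $\Psi(w,f)\le(\sqrt K+\frac12)n^{-1/2}$ for all $f\in\mathcal F$. By the proof of Lemma 1, this bounds the regret of ERM.

Let $h=\frac12\log_2n$. The function $b=(hn^{-1/2}-d(x,\cdot))^+$ is supported on at most $3\sqrt n$ vertices. Hence $\sum_ib(x_i)^2\le3h^2/\sqrt n\le1/16$, and $C(x)\gtrsim n^{-1/2}\log n$. ∎

**Proof of Proposition 5.** Norms and inner products of functions on $\mathcal X$ refer to the uniform probability. We build a small class of classifiers, show that it approximates every Lipschitz function, and learn over it.

*Step 1: a small class.* Consider the following reversible chain $T$ on $Y$. Move to a uniformly chosen endpoint of the current edge, then to a uniform point of $Y$ on an edge at that vertex.

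We have $T=U^*U$, where $U$ averages a function over the points on the edges at a vertex. The operator $UU^*$ is the lazy walk on the cube, whose eigenvalues are $1-i/k$ with multiplicities $\binom ki$. So $\mathrm{Id}-T$ has the eigenvalue $i/k$ with multiplicity $\binom ki$ for $0\le i<k$, and its other eigenvalues equal $1$. Consequently,
$$\operatorname{tr}e^{-6k(\mathrm{Id}-T)}\le(1+e^{-6})^k+8^ke^{-6k}\le e^{k/400}+e^{-3k}\le e^{k/200}.$$

Let $\mathcal L=\sum_j(\mathrm{Id}-T_j)$, where $T_j$ acts on block $j$. Let $\mathcal P$ be the span of its eigenvectors with eigenvalue at most $g/400$, and let $\Pi$ be the orthogonal projection onto $\mathcal P$. This space contains the constants, and
$$\dim\mathcal P\le e^{6D/400}\operatorname{tr}e^{-6k\mathcal L}\le e^{D/50}.$$

The class $\mathcal H=\{\mathbf 1\{p>0\}:p\in\mathcal P\}$ has VC dimension at most $\dim\mathcal P$. Sauer's lemma gives $|\mathcal H|\le(n+1)^{\dim\mathcal P}$. Let $\mathcal G$ consist of the strict majorities of $4D$ members of $\mathcal H$, with repetition allowed. Since $n\le8^D$,
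$$\log|\mathcal G|\le12D^2e^{D/50}. \tag{B-1}$$

Define $\mathcal E(\chi,u)=\frac1n\sum_x\big(u(x)^+-\chi(x)u(x)\big)$. Steps 2 and 3 show that every $u$ that is 1-Lipschitz for $d$ satisfies
$$\min_{\chi\in\mathcal G}\mathcal E(\chi,u)\le3202\,\varepsilon/g. \tag{B-2}$$
If $u$ does not take both signs, a constant $\chi$ gives zero. So assume that it takes both.

*Step 2: small total influence.* By McShane's extension theorem, $f=u/\varepsilon$ extends to $[-1,1]^D$ as a 1-Lipschitz function for the norm $\max_j\|x^j\|_1$. It takes both signs, so $|f|\le2k$.

Each $x\in\mathcal X$ is the center of a cell, which is a product of $g$ segments of length $2/g$. Let $\bar f(x)$ be the mean of $f$ over that cell. Then $|\bar f-f|\le1/g$ on $\mathcal X$.

Let $\tilde X$ have independent blocks, each uniform on the union of the edges of the cube. Obtain $\tilde X^{(j)}$ by moving block $j$ to a random endpoint of its edge, and then to a uniform point of a random edge at that vertex. It has the same law as $\tilde X$.

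A product of $g$ edges is isometric to $([-1,1]^g,\ell_\infty)$. By Rademacher's theorem, $\sum_j|\partial_jf|\le1$ almost everywhere on it. Moving block $j$ to an endpoint changes $f$ by at most the integral of $|\partial_jf|$ along the edge, whose mean is $2\,\mathbb E|\partial_jf(\tilde X)|$. Applying this to both $\tilde X$ and $\tilde X^{(j)}$ yields
$$\sum_j\mathbb E|f(\tilde X)-f(\tilde X^{(j)})|\le4.$$

Let $X$ and $X^{(j)}$ be the centers of the cells containing these two points. They form a stationary step of $T_j$. Given the two centers, each point is uniform in its cell. Jensen's inequality gives $\sum_j\mathbb E|\bar f(X)-\bar f(X^{(j)})|\le4$.

*Step 3: level sets.* Let $h_t=\mathbf 1\{\bar f>t\}$. Since $\langle h_t,\mathcal Lh_t\rangle=\frac12\sum_j\mathbb E|h_t(X)-h_t(X^{(j)})|$, Step 2 gives $\int\langle h_t,\mathcal Lh_t\rangle\,dt\le2$.

Put $\tilde h_t=\mathbf 1\{\Pi h_t>1/2\}\in\mathcal H$. Wherever $\tilde h_t\ne h_t$, we have $|h_t-\Pi h_t|\ge1/2$. Therefore
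$$\int\|\tilde h_t-h_t\|_1\,dt\le4\int\|h_t-\Pi h_t\|_2^2\,dt\le\frac{1600}g\int\langle h_t,\mathcal Lh_t\rangle\,dt\le\frac{3200}g.$$

For $\omega\in(0,1)$, set
$$\tilde f=\frac1g\Big(\sum_{l=-2D}^{2D-1}\tilde h_{(l+\omega)/g}-2D\Big).$$
The same expression with $h$ in place of $\tilde h$ is within $1/g$ of $\bar f$, because $|g\bar f|\le2D$. Averaging over $\omega$ shows that some $\omega$ gives $\|\tilde f-f\|_1\le3202/g$.

The classifier $\chi=\mathbf 1\{\tilde f>0\}$ belongs to $\mathcal G$, and $f^+-\chi f\le|f-\tilde f|$ pointwise. This proves (B-2).

*Step 4: the policy.* For each $y\in[0,1]$, choose with a fixed tie-breaking rule
$$\hat\chi_y\in\arg\max_{\chi\in\mathcal G}\sum_i\chi(x_i)\big(\mathbf 1\{y_i\le y\}-q\big),$$
and order $a_x=\int_0^1(1-\hat\chi_y(x))\,dy$. This is the reduction of Langford, Oliveira and Zadrozny (2006), and we recall its analysis.

Let $u_y(x)=F_x(y)-q$, which is 1-Lipschitz in $x$ and non-decreasing in $y$. Among subsets of $[0,1]$ of measure $a_x$, the interval $[0,a_x]$ minimizes the integral of $u_y(x)$. By (1),
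$$\frac1n\sum_xR(a_x,F_x)\le\frac1n\sum_x\int_0^1\Big((1-\hat\chi_y(x))\,u_y(x)+u_y(x)^-\Big)dy=\int_0^1\mathcal E(\hat\chi_y,u_y)\,dy.$$

Fix $y$, put $\xi_i=\mathbf 1\{y_i\le y\}-F_{x_i}(y)$, and let $\chi^*$ attain the minimum in (B-2) for $u_y$. The choice of $\hat\chi_y$ implies
$$\mathcal E(\hat\chi_y,u_y)\le\mathcal E(\chi^*,u_y)+\frac1n\sum_i(\hat\chi_y-\chi^*)(x_i)\,\xi_i.$$

For each fixed $\chi$, the average $\frac1n\sum_i\chi(x_i)\xi_i$ is centered and sub-Gaussian with variance proxy $1/(4n)$. The last term therefore has mean at most $\sqrt{\log|\mathcal G|/(2n)}$. By (B-1) and (2), this is at most $\sqrt6\,De^{D/100-D/32}\varepsilon\le\varepsilon/g$ for large $D$. Hence $V\le3203\,\varepsilon/g$. ∎

**Proof of Proposition 6.** Since $n\ge2^D$, we have $\varepsilon\le e^{-D/4}$. All functions $u$ below are therefore bounded by $\kappa/4$ when $D$ is large. Every context satisfies $3D/4\le|x|^2\le D$.

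Let $Q_x=\{z\in\mathcal X:\langle x,z\rangle>D/2\}$. The set $\mathcal X$ is invariant under sign changes of coordinates, so Hoeffding's inequality gives $|Q_x|\le ne^{-D/8}$. Thus
$$\varepsilon^2|Q_x|\le e^{-D/16}. \tag{B-3}$$

*Part 1: the bound on $C$.* Let $b=(\varepsilon k/4-d(x,\cdot))^+$. If $b(z)>0$, then $\|x-z\|_1<D/4$, so $z\in Q_x$. By (B-3), $\sum_ib(x_i)^2\le1/16$. Hence $C(x)\ge\kappa\varepsilon k/16$.

*Part 2: the bound on $W$.* We use the following fact. If $\xi$ is centered, with $\mathbb E\xi^2=s^2>0$ and $\mathbb E\xi^4\le Ks^4$, then
$$\mathbb P\Big(\xi\le-\frac{s}{4\sqrt K}\Big)\ge\frac1{16K}. \tag{B-4}$$
Indeed, Hölder's inequality gives $\mathbb E\xi^-=\frac12\mathbb E|\xi|\ge s/(2\sqrt K)$, and the Paley–Zygmund inequality applies to $\xi^-$.

Put $\lambda=\varepsilon\sqrt k$. We give two priors that do not depend on the product $x$ or on its weights $w$. We show that one of them makes the mean regret at $x$ at least a constant times $\lambda$. Their equal mixture then proves $W\gtrsim\lambda$. On Bernoulli data, the policy orders $0$ if $\hat F(0)\ge q$, and $1$ otherwise.

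Suppose first that $|w|\le\tau\lambda$, where $\tau\le1$ is an absolute constant chosen below. By Cauchy–Schwarz and (B-3), $w$ puts mass at most $1/4$ on $Q_x$. So $\bar x=\sum_iw_ix_i$ satisfies $\langle x,\bar x\rangle\le5D/8$. It follows that $\langle x,x-\bar x\rangle\ge D/8$ and $|x-\bar x|\ge\sqrt D/8$.

The first prior is
$$u(z)=\theta+\varepsilon\langle\sigma,z^j\rangle,$$
with $j\in\{1,\dots,g\}$, $\sigma\in\{-1,1\}^k$ and $\theta\in[-K_0\lambda,K_0\lambda]$ independent and uniform. Every such $u$ is 1-Lipschitz.

Put $\alpha=\varepsilon\langle\sigma,x^j\rangle$ and $\beta=\varepsilon\langle\sigma,\bar x^j\rangle$. These variables are centered, and
$$\mathbb E(\alpha-\beta)^2\ge\lambda^2/64,\qquad\mathbb E(\alpha-\beta)^4\le48\lambda^4,\qquad\mathbb E\alpha^2\le\lambda^2,\qquad\mathbb E\beta^2\le\lambda^2.$$
By (B-4), there is an absolute $c\in(0,1)$ with $\mathbb P(\beta-\alpha\ge c\lambda)\ge c$. Take $K_0=2/\sqrt c$ and $\tau=c/3$. By Chebyshev's inequality, with probability at least $c/2$ we have both $\beta-\alpha\ge c\lambda$ and $|\alpha|,|\beta|\le K_0\lambda$.

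Given this event, $-\theta$ lies in the middle third of $[\alpha,\beta]$ with probability at least $c/(6K_0)$. In that case
$$u(x)=\theta+\alpha\le-\tau\lambda,\qquad\mathbb E\hat F(0)=q+\theta+\beta\ge q+\tau\lambda.$$
Since $\operatorname{Var}\hat F(0)\le\tau^2\lambda^2/4$, the policy orders $0$ with probability at least $3/4$. By (A-1), its regret is then at least $\tau\lambda$.

Suppose now that $|w|>\tau\lambda$. For a constant $u\in[-\kappa/4,\kappa/4]$, the variable $\xi=\hat F(0)-q-u$ is centered. Its variance is at least $3\kappa|w|^2/8$, and its fourth moment is at most $|w|^4$. By (B-4), $\mathbb P(\xi\le-c'|w|)\ge c'$ for some $c'>0$ depending only on $q$.

The second prior is the constant $u=c'\tau\lambda/2$. Under it, the policy orders $1$ with probability at least $c'$, and its regret is then $c'\tau\lambda/2$.

*Part 3: the bound on $M$.* Put $\eta=\varepsilon\sqrt{k/g}$. For $\theta=(\theta_0,\theta')\in\mathbb R\times\mathbb R^D$, let
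$$u_\theta(z)=\eta\Big(\theta_0+\frac{\langle\theta',z\rangle}{\sqrt D}\Big).$$
Draw the coordinates of $\theta$ independently with density $\cos^2(\pi t/2)$ on $[-1,1]$, and let $p$ be their joint density. Each resulting $u_\theta$ is 1-Lipschitz, because $\eta/\sqrt D=\varepsilon/g$.

Fix a monotone policy and a product $x$. Let $\mathcal R(\theta)$ be the expected regret at $x$. It suffices to prove $\int\mathcal R\,p\gtrsim\eta$. Set
$$\tau=10^{-4},\qquad\delta=\frac{\eta\tau}{12},\qquad v=\tau\Big(-\frac12,\frac x{\sqrt D}\Big).$$
Then $u_v(z)=\eta\tau(\langle x,z\rangle/D-1/2)$. So $u_v\le0$ outside $Q_x$, while $0\le u_v\le\eta$ on $Q_x$ and $u_v(x)\ge3\delta$.

Let $\theta$ and $\theta+v$ lie in the support of $p$, and put $\tilde u=\min(u_\theta,u_{\theta+v})$. Demands under $\tilde u$ are stochastically larger than under $u_\theta$. Monotonicity gives $\mathbb E_{\tilde u}a_x\ge\mathbb E_{u_\theta}a_x$.

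The functions $\tilde u$ and $u_{\theta+v}$ differ only on $Q_x$, and by at most $\eta$. By (A-2) and (B-3), their data laws are within $1/2$ in total variation. Hence
$$\mathbb E_{u_{\theta+v}}a_x\ge\mathbb E_{u_\theta}a_x-\tfrac12.$$

Let $\mathcal A=\{\theta:-2\delta\le u_\theta(x)\le-\delta\}$. If also $\theta\in\mathcal A$, then $u_{\theta+v}(x)\ge\delta$, and (A-1) gives $\mathcal R(\theta)+\mathcal R(\theta+v)\ge\delta/2$. With $p_v=p(\cdot+v)$, we obtain
$$\int\mathcal R\,p\ge\frac\delta4\int_{\mathcal A}\min(p,p_v). \tag{B-5}$$

It remains to bound the last integral. Each coordinate of $\theta$ has variance $1/3-2/\pi^2<1/7$. So $|\langle\theta',x\rangle|\le\sqrt D/2$ with probability at least $3/7$. Given such a $\theta'$, the event $\mathcal A$ asks that $\theta_0$ lie in an interval of length $\tau/12$ inside $[-2/3,2/3]$, where its density is at least $1/4$. Thus $\mathbb P(\mathcal A)\ge\tau/112\ge64\tau^2$.

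The function $\sqrt p=\prod_l\cos(\pi\theta_l/2)$, extended by zero, is Lipschitz. Its partial derivatives are orthogonal in $L^2(\mathbb R^{D+1})$ and have norm $\pi/2$. Hence $\|\sqrt p-\sqrt{p_v}\|_{L^2}\le\pi|v|/2\le2\tau$. Using $(p-p_v)^+\le2\sqrt p\,|\sqrt p-\sqrt{p_v}|$ and Cauchy–Schwarz,
$$\int_{\mathcal A}\min(p,p_v)\ge\mathbb P(\mathcal A)-4\tau\sqrt{\mathbb P(\mathcal A)}\ge\frac{\mathbb P(\mathcal A)}2.$$

By (B-5), $\int\mathcal R\,p\gtrsim\eta$. The prior does not depend on $x$, so averaging over products gives $M\gtrsim\eta$. ∎

**Proof of Theorem 2.** Given a large $n$, take $k=\lceil\log_2\log n\rceil$ and $g=\lfloor(\log_2n)/(3k)\rfloor$. Then $1\le g\le2^k$, and $D$ has order $\log n$. The instance of Section 4.2 with these parameters has $|Y|^g\le8^D\le n$ samples and as many products. Propositions 5 and 6 give
$$\frac CV\gtrsim gk=D,\qquad\frac WV\gtrsim g\sqrt k=\frac D{\sqrt k},\qquad\frac MV\gtrsim\sqrt{gk}=\sqrt D.$$
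Since $k$ has order $\log\log n$, the theorem follows. ∎
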